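# The rate region of randomized fixed-composition codes on interference networks, to third order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang found the capacity region of randomized fixed-composition codes on the two-user interference channel. Bandemer, El Gamal and Kim solved the same first-order problem for i.i.d. codes on general networks. We determine the $\sqrt n$ and $\log n$ terms under optimal decoding, for fixed compositions on any finite-alphabet memoryless interference network. If the dispersions involved are positive, the optimal ensemble error probability equals an explicit Gaussian probability up to $O(n^{-1/2})$, uniformly in the codebook sizes. This locates the region at any fixed error probability to within $O(1)$ nats. Constraints of zero dispersion are covered with a slack of $\log n$ nats. The coefficients of $\log n$ are given by a dimension count, and they can be arbitrarily large. When the interfering rates are positive, all but a doubly exponentially small fraction of the interfering codebooks make the converse hold for every codebook of the given composition at the intended sender.

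## I. Introduction

Consider an interference channel with finite alphabets and inputs $X,Y$. The receiver that observes $Z$ wants only the message of $X$. Each sender draws its codewords independently and uniformly from a type class. Chang [1, Theorem 1] showed that, up to its boundary, the region in which this receiver's average error probability $P^n_{e(x)}$ vanishes is

$$\{R_x<I(X;Z)\}\ \cup\ \{R_x<I(X;Z|Y),\ R_x+R_y<I(X,Y;Z)\}. \tag{1}$$

Bandemer, El Gamal and Kim [2] found the corresponding region for i.i.d. codes on networks of any size, with time sharing and superposition. Gaussian versions are in [3], [4], and achievable error exponents are in [5], [6]. These works locate the logarithms of the largest reliable codebook sizes to within $o(n)$.

Finer results exist for related problems. For the multiple-access channel, Scarlett, Martinez and Guillén i Fàbregas [7] gave a second-order inner bound with fixed-composition codes, and our covariance is theirs. Yavas and Tan [8] proved a matching weighted-sum converse for all codes on a class of such channels. In both papers every message is decoded. For Gaussian interference, second-order results are known under strictly very strong interference [9], and for a nearest-neighbor decoder that ignores the interfering codebooks [10]. Third-order terms of single-user fixed-composition codes are studied in [11]–[13]. We know of no earlier second-order characterization of optimal decoding for these ensembles when a receiver is free to leave interference undecoded.

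In this paper we give such a characterization, together with the third-order term. For two users, a channel with positive transition probabilities and $I(X;Z)>0$, it reads

$$1-P^n_{e(x)}=\Pr\big[g_{x|y}>0,\ \max\{g_x,g_{xy}\}>0\big]+O(n^{-1/2}), \tag{2}$$

where

$$\begin{aligned}
g_x&=nI(X;Z)+\sqrt n\,G_x+\tfrac12\log n-\log M_x,\\
g_{x|y}&=nI(X;Z|Y)+\sqrt n\,G_{x|y}+\tfrac12\log n-\log M_x,\\
g_{xy}&=nI(X,Y;Z)+\sqrt n\,G_{xy}+\tfrac12\log n-\log (M_xM_y).
\end{aligned}$$

Here $M_x,M_y$ are the codebook sizes and $(G_x,G_{x|y},G_{xy})$ is an explicit Gaussian vector. Theorem 1 treats any number of users, time sharing, and channels with zero entries, where $\frac12$ is replaced by other coefficients. We add three results.

- The converse in [1] concerns only the ensemble average. Theorem 2 shows that, against typical interfering codebooks of positive rate, no codebook of the given composition does better for the intended sender, even if it is designed with knowledge of them.
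- A decoder that does not know the channel attains the first two orders (Theorem 3).
- The proof of (1) chooses in advance between decoding the interference and treating it as noise. On positive channels whose region has an inner corner at a positive $R_x$, both choices are strictly suboptimal there at second order (Corollary 2).

Several ideas are borrowed. Our min–max condition refines the "min form" of [2]. The factor $n^{-1/2}$ in the achievability proof is obtained as in [14], and restricting the decoder to feasible candidates is related to [13]. The converse starts from the threshold argument of Verdú and Han [15]. The need to separate singular cases was recognized in [12].

Section II defines the codes and states the results. Section III proves Theorem 1, with two probabilistic lemmas deferred to the appendix. Section IV proves Theorems 2 and 3, and Section V returns to the two-user channel.

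## II. Randomized fixed-composition codes and their rate region

### A. Randomized fixed-composition codes

The network has senders $j\in[K]=\{1,\dots,K\}$, receivers $l\in[L]$, and a memoryless channel $W(z_1,\dots,z_L|x_1,\dots,x_K)$ on finite alphabets. Sender $j$ has a uniform message $m_j$ with $M_j$ values, and the messages are independent. Receiver $l$ wants the messages in a nonempty set $D_l\subseteq[K]$. We write $M_T=\prod_{j\in T}M_j$. Logarithms are natural.

Fix a positive distribution $P_U$ on a finite time-sharing alphabet $\mathcal U$, and input distributions $P_{X_j|U}$. Let $P=P_U\prod_jP_{X_j|U}\,W$, and let $\Omega$ be its support.

**Definition 1.** For each $n$, fix integer counts $N_0(u)$ summing to $n$, and counts $N_j(u,x_j)$ summing over $x_j$ to $N_0(u)$. We require $|N_j(u,x_j)-nP(u,x_j)|\le c_0$ for a constant $c_0$, and $N_j(u,x_j)=0$ when $P(u,x_j)=0$. Draw $u^n$ uniformly among the sequences with counts $N_0$. Let $\mathcal T_j$ be the set of words whose joint counts with $u^n$ are $N_j$. Given $u^n$, all codewords are independent, and those of sender $j$ are uniform on $\mathcal T_j$.

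The receivers know $u^n$ and all codebooks. Let $P_c^n(M)$ be the largest probability, over all decoders, that every receiver recovers all the messages it wants. The probability is over codebooks, messages and channel. By permutation symmetry it is the same for every fixed $u^n$.

For $K=2$ these are the ensembles of Theorems 1 and 2 of [1]. As in [2], a sender that combines several codewords letter by letter counts as several senders. The Han–Kobayashi scheme [16] with fixed-composition layers is therefore included.

Throughout, $C$ denotes a positive constant that depends only on the network, $P$ and $c_0$. It may change from line to line.

### B. Dispersions and logarithmic coefficients

Give the real functions on $\Omega$ the inner product $E_P[ff']$. Let $\mathcal H$ be the subspace of functions $\sum_j a_j(u,x_j)$. These are functions whose sum over a block is fixed by the compositions. Put

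$$d_j=\sum_u\big(|\operatorname{supp}P_{X_j|U=u}|-1\big),\qquad d_T=\sum_{j\in T}d_j .$$

Then $\dim\mathcal H=|\mathcal U|+d_{[K]}$. Since the inputs are independent given $U$, the orthogonal projection onto $\mathcal H^\perp$ is

$$\Pi f=f-E_P[f|U]-\sum_j\big(E_P[f|U,X_j]-E_P[f|U]\big).$$

Fix a receiver and call its output $Z$. We suppress the receiver index where possible. For $S\subseteq[K]$, let $\mathcal F_S$ be the space of functions on $\Omega$ that depend only on $(u,x_S,z)$, and let

$$h_S=\dim(\mathcal H\cap\mathcal F_S).$$

**Definition 2.** A *constraint* is a receiver together with a pair $A\subsetneq S\subseteq[K]$. Its information density, mean and dispersion are

$$\imath_{A,S}=\log\frac{P(z|u,x_S)}{P(z|u,x_A)},\qquad I_{A,S}=I(X_{S\setminus A};Z|X_A,U),\qquad V_{A,S}=E_P[(\Pi\imath_{A,S})^2].$$

It is *degenerate* if $V_{A,S}=0$, that is, if $\imath_{A,S}\in\mathcal H$. Put $\sigma_{A,S}=0$ if $\imath_{A,S}\in\mathcal H+\mathcal F_A$, and $\sigma_{A,S}=1$ otherwise. Its *logarithmic coefficient* is

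$$\theta_{A,S}=\tfrac12\big(h_S-h_A-d_{S\setminus A}+\sigma_{A,S}\big). \tag{3}$$

Let $(G_{A,S})$ be a centered Gaussian vector indexed by the constraints of all receivers. The covariance of two entries with information densities $\imath,\imath'$ is $E_P[\Pi\imath\,\Pi\imath']$. Define

$$g_{A,S}=nI_{A,S}+\sqrt n\,G_{A,S}+\theta_{A,S}\log n-\log M_{S\setminus A}.$$

For real $s$, define

$$\Psi_n(M,s)=\Pr\Big[\min_{l}\ \min_{k\in D_l}\ \min_{A\not\ni k}\ \max_{S\supseteq A\cup\{k\}}\big(g^{(l)}_{A,S}+s\,1\{V^{(l)}_{A,S}=0\}\big)>0\Big]. \tag{4}$$

The slack $s$ acts only on degenerate constraints. If none appears in (4), we write $\Psi_n(M)$. We allow positive real $M_j$ in these formulas.

### C. Main result

**Theorem 1.** *For every network and every $P$ as above, there is a constant $C$ such that, for all $n\ge2$, all codebook sizes $M$ and all $\gamma\ge0$,*

$$\Psi_n(M,-\gamma)-C\delta\ \le\ P_c^n(M)\ \le\ \Psi_n(M,\gamma)+C\delta,\qquad \delta=n^{-1/2}+e^{-\gamma/2}. \tag{5}$$

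*In particular, if no constraint in (4) is degenerate, then $|P_c^n(M)-\Psi_n(M)|\le Cn^{-1/2}$.*

Take $\gamma=\log n$. The remainder is then $O(n^{-1/2})$ on every channel. The two values of $\Psi_n$ in (5) coincide unless some degenerate constraint has $|g_{A,S}|\le\log n$.

If $\log M_j=nR_j+o(n)$, the theorem shows that $P_c^n$ tends to $1$ or $0$ according as the min–max of $I_{A,S}-\sum_{j\in S\setminus A}R_j$ is positive or negative. For two senders and one demand this is (1).

**Corollary 1.** *Suppose that no constraint in (4) is degenerate, and fix $\varepsilon\in(0,1)$. There is a constant $c$ such that, for all large $n$ and all $M$,*

$$\Psi_n(e^{c}M)\ge1-\varepsilon\ \Longrightarrow\ P_c^n(M)\ge1-\varepsilon\ \Longrightarrow\ \Psi_n(e^{-c}M)\ge1-\varepsilon .$$

### D. Individual codebooks and unknown channels

**Theorem 2.** *Fix $n\ge2$, $u^n$, $M$ and $\gamma\ge0$.*

*(a) With probability at least $1-2\exp\{-2\min_jM_j/(Kn)\}$, the optimal success probability of the drawn codebooks is within $n^{-1/2}$ of $P_c^n(M)$.*

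*(b) Let $K\ge2$, and consider one receiver that wants only message $k$. Draw the codebooks of the senders $j\ne k$. With probability at least*

$$1-C|\mathcal X_k|^n\exp\Big\{-n^{-C}\min_{j\ne k}M_j\Big\},$$

*every codebook of $M_k$ words from $\mathcal T_k$, with every decoder, has success probability at most $\Psi_n(M,\gamma)+C\delta$.*

For positive rates, both exceptional probabilities are doubly exponentially small.

**Theorem 3.** *There are decoders that do not depend on $W$ and whose ensemble success probability is, for every $W$, all $M$ and all $n\ge2$, at least*

$$\Psi_n(M,-C\log n)-Cn^{-1/2}\log n .$$

## III. Proof of Theorem 1

We first show that one min–max statistic of the transmitted words and the output decides whether a message can be decoded. We then replace that statistic by its Gaussian version. Constants can be enlarged to cover small $n$, so we assume that $n$ is large.

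### A. Preliminaries

Let $\omega^n\in\Omega^n$ consist of $u^n$, the transmitted codewords and all outputs. Write $\Sigma f=\sum_{t=1}^nf(\omega_t)$. Let $\mathbb P_0=P^{\otimes n}$. Let $\mathcal E_j$ be the event that $(u^n,x_j^n)$ has counts $N_j$, and let $\mathcal E=\bigcap_j\mathcal E_j$. The law of $\omega^n$ in the ensemble is $\mathbb P=\mathbb P_0(\cdot\,|\,\mathcal E)$. We write $\mathbb E$ and $\mathbb E_0$ for the two expectations.

By Stirling's formula, for $u^n$ with counts $N_0$,

$$\mathbb P_0(\text{counts }N_0)\asymp n^{-(|\mathcal U|-1)/2},\qquad \mathbb P_0(\mathcal E_j|u^n)\asymp n^{-d_j/2},\qquad \mathbb P_0(\mathcal E)\asymp n^{-(\dim\mathcal H-1)/2}. \tag{6}$$

Put $\eta=\frac12\min_\Omega P$. Call $\omega^n$ *regular* if every letter of $\Omega$ occurs in it at least $\eta n$ times. By Hoeffding's inequality and (6), irregular sequences have exponentially small probability under $\mathbb P$.

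For a fixed receiver, put $\omega_S^n=(u^n,x_S^n,z^n)$, and let $\mathcal G_S$ be its support under $\mathbb P$. We use the following fact repeatedly:

$$\text{if } f\in\mathcal H\cap\mathcal F_S,\text{ then }\Sigma f\text{ is constant on }\mathcal G_S. \tag{7}$$

Define

$$\lambda_{A,S}=\Sigma\imath_{A,S}+\theta_{A,S}\log n-\log M_{S\setminus A},\qquad
\Lambda_k(s)=\min_{A\not\ni k}\ \max_{S\supseteq A\cup\{k\}}\big(\lambda_{A,S}+s1\{V_{A,S}=0\}\big),$$

and write $\Lambda_k=\Lambda_k(0)$. The next two lemmas are proved in the appendix.

**Lemma 1.** *Let $\pi$ be a function on $\Omega$. Let $f_1,\dots,f_r$ be linearly independent modulo the functions of $\pi$. Suppose that each value of $\pi$ occurs at least $\eta n$ times in $\pi^n=(\pi(\omega_t))_t$. Then, under $\mathbb P_0(\cdot\,|\,\pi^n)$, the vector $(\Sigma f_1,\dots,\Sigma f_r)$ lies in any given unit cube with probability $O(n^{-r/2})$. The constant depends only on $P$, $\pi$ and the $f_i$.*

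**Lemma 2.** *There is a coupling of $\omega^n\sim\mathbb P$ and $(G_{A,S})$ under which, with probability at least $1-Cn^{-1/2}$, all constraints satisfy $|\lambda_{A,S}-g_{A,S}|\le C$.*

Consider a nondegenerate constraint. Apply Lemma 1, with $\pi$ constant, to $\imath_{A,S}$ together with a basis of $\mathcal H$ modulo constants. After division by $\mathbb P_0(\mathcal E)$, this shows that $\lambda_{A,S}$ lies in any unit interval with $\mathbb P$-probability at most $Cn^{-1/2}$. Summing over intervals gives

$$\mathbb E\,e^{-|\lambda_{A,S}|/2}\le Cn^{-1/2}\qquad\text{if }V_{A,S}>0. \tag{8}$$

### B. Achievability

*1) Decoding rule.* Fix a receiver and a wanted message $k$. Call a full message tuple $m'$ *feasible* if its codewords give the observed $z^n$ positive probability. For a feasible tuple, $(u^n,x_S^n(m'_S),z^n)\in\mathcal G_S$ for every $S$. Evaluate $\lambda_{A,S}$ and $\Lambda_k$ on the codewords of each feasible tuple. The decoder picks a feasible tuple with the largest $\Lambda_k(m')$ and outputs $\hat m_k=m'_k$.

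*2) Error probability.*

**Lemma 3.** *For this decoder and regular $\omega^n$, we have $\Pr(\hat m_k\ne m_k\,|\,\omega^n)\le Ce^{-\Lambda_k}$. Consequently, for $\gamma\ge0$,*

$$\Pr\big(\hat m_k\ne m_k,\ \Lambda_k(-\gamma)>0\big)\le C\delta. \tag{9}$$

*Proof.* Condition on the true tuple $m$ and on $\omega^n$. Let $b$ be the value of $\Lambda_k$ at the true tuple, which is feasible.

An error requires a feasible $m'$ with $m'_k\ne m_k$ and $\Lambda_k(m')\ge b$. Take $A=\{j:m'_j=m_j\}$, which does not contain $k$. Then $\lambda_{A,S}(m')\ge b$ for some $S\supseteq A\cup\{k\}$. This inequality involves only $m'_S$. With $T=S\setminus A$, we may therefore take a union bound over at most $M_T$ values of $m'_T$, ignoring the coordinates outside $S$.

The codewords indexed by $m'_T$ were not sent. They are independent and uniform on their classes. By (6) and Bayes' rule, a value $x_T^n$ with $\omega_S^n\in\mathcal G_S$ has probability at most

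$$Cn^{d_T/2}\,\mathbb P_0(x_T^n|u^n)=Cn^{d_T/2}\,\mathbb P_0(x_T^n|\omega_A^n)\,e^{-\Sigma\imath_{A,S}}.$$

Now $M_Te^{-\Sigma\imath_{A,S}}=n^{\theta_{A,S}}e^{-\lambda_{A,S}}$. Put $r=h_S-h_A+\sigma_{A,S}$, so that $d_T/2+\theta_{A,S}=r/2$ by (3). The pair $(A,S)$ thus contributes at most

$$Cn^{r/2}\,\mathbb E_0\big[e^{-\lambda_{A,S}}\,1\{\lambda_{A,S}\ge b,\ \omega_S^n\in\mathcal G_S\}\,\big|\,\omega_A^n\big]. \tag{10}$$

Take a basis of $\mathcal H\cap\mathcal F_S$ modulo $\mathcal H\cap\mathcal F_A$, and add $\imath_{A,S}$ if $\sigma_{A,S}=1$. These $r$ functions are linearly independent modulo $\mathcal F_A$. By (7) and Lemma 1, for every integer $i\ge0$,

$$\mathbb P_0\big(b+i\le\lambda_{A,S}<b+i+1,\ \omega_S^n\in\mathcal G_S\,\big|\,\omega_A^n\big)\le Cn^{-r/2}.$$

When $\sigma_{A,S}=0$, the condition on $\lambda_{A,S}$ is simply dropped. Summing over $i$ bounds (10) by $Ce^{-b}$. Summing over $(A,S)$ proves the first claim.

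Suppose that $\Lambda_k(-\gamma)>0$. Then every $A$ has either a degenerate $S$ with $\lambda_{A,S}>\gamma$ or a nondegenerate $S$ with $\lambda_{A,S}>0$. Hence

$$e^{-\Lambda_k}\le e^{-\gamma}+\sum_{(A,S):\,V_{A,S}>0}e^{-|\lambda_{A,S}|},$$

and (9) follows from (8). ∎

### C. Converse

Fix a receiver, a message $k$ and $\gamma\ge0$. Put $J=[K]\setminus\{k\}$ and

$$\kappa_S=h_S-|\mathcal U|-d_S,\qquad\text{so that}\qquad \theta_{A,S}=\tfrac12(\kappa_S-\kappa_A+\sigma_{A,S}).$$

*1) Thresholds.* For $A\subseteq J$, let $\mathcal S_A$ consist of the sets $S\supseteq A\cup\{k\}$ with $\sigma_{A,S}=0$ and $V_{A,S}>0$. For such an $S$, we can write $\imath_{A,S}=f_{A,S}+f'$ with $f_{A,S}\in\mathcal F_A\setminus\mathcal H$ and $f'\in\mathcal H$. On $\mathcal E$, therefore, $\lambda_{A,S}$ equals $\Sigma f_{A,S}$ plus a constant. In particular it is a function of $\omega_A^n$. We can thus define on $\mathcal G_A$

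$$\tau_A(\omega_A^n)=\delta+\sum_{S\in\mathcal S_A}e^{-|\lambda_{A,S}|/2}.$$

Set $\tau_A=0$ outside $\mathcal G_A$.

*2) A bound for fixed codebooks.* Fix $u^n$ and the codebooks of the senders in $J$. For $x\in\mathcal T_k$, let

$$\mu^x(m_J,z^n)=M_J^{-1}\,W^n\big(z^n\,|\,x,\,x_J^n(m_J)\big),$$

where $W^n$ is the channel to this receiver. Let $\mu_A^x(m_A,z^n)$ be the marginal of $\mu^x$. Define

$$t_A(m_A,z^n)=M_A^{-1}n^{\kappa_A/2}\,\mathbb P_0\big(z^n|u^n,x_A^n(m_A)\big)\,\tau_A(\omega_A^n),\qquad \alpha_A=\sum_{m_A,z^n}t_A(m_A,z^n).$$

Where $\mu^x>0$, all the $t_A$ are positive, and we put

$$\rho_A^x=\frac{\mu_A^x}{M_k\,t_A},\qquad \phi^x=\min\Big\{1,\ \min_{A\subseteq J}\rho_A^x\Big\}.$$

We omit the superscript when $x$ is the transmitted word.

Take any codebook $x(\cdot)$ from $\mathcal T_k$ for sender $k$, and any decoder. Then

$$\Pr(\hat m_k=m_k,\ \rho_A\le1)=\sum_{m_A,z^n}\frac{\mu_A^{\hat x}(m_A,z^n)}{M_k}\,1\{\rho_A^{\hat x}\le1\}\le\alpha_A,\qquad \hat x=x(\hat m_k(z^n)).$$

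If every $\rho_A$ exceeds $1$, then $\phi=1$. So for every event $B$,

$$\Pr(\hat m_k=m_k,\ B)\le\sum_{A\subseteq J}\alpha_A+E[\phi\,1_B]. \tag{11}$$

*3) Averaging over the ensemble.*

**Lemma 4.** *Averaged over the ensemble, $E\alpha_A\le C\delta$ and $E[\phi\,1\{\Lambda_k(\gamma)\le0\}]\le C\delta$.*

*Proof.* By (6), $\mathbb P(u^n,x_A^n)\le Cn^{(|\mathcal U|-1+d_A)/2}\,\mathbb P_0(u^n,x_A^n)$. Hence

$$E\alpha_A\le Cn^{(h_A-1)/2}\,\mathbb E_0[\tau_A].$$

Apply Lemma 1, with $\pi$ constant, to a basis of $\mathcal H\cap\mathcal F_A$ modulo constants. With (7), this gives $\mathbb P_0(\mathcal G_A)\le Cn^{-(h_A-1)/2}$. For $S\in\mathcal S_A$ we may add $f_{A,S}$ to the basis. Summing over unit intervals then gives

$$\mathbb E_0\big[e^{-|\lambda_{A,S}|/2}1_{\mathcal G_A}\big]\le Cn^{-h_A/2},$$

where $\lambda_{A,S}$ is read as a function on $\mathcal G_A$. This proves the first bound.

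For the second, let $\omega^n$ be regular. Lemma 1, applied to a basis of $\mathcal H$ modulo $\mathcal H\cap\mathcal F_S$, gives $\mathbb P_0(\mathcal E|\omega_S^n)\le Cn^{-(\dim\mathcal H-h_S)/2}$. By (6), $\mathbb P_0(\mathcal E|u^n,x_S^n)\asymp n^{-d_{[K]\setminus S}/2}$. Therefore

$$\mathbb P(z^n|u^n,x_S^n)=\mathbb P_0(z^n|u^n,x_S^n)\,\frac{\mathbb P_0(\mathcal E|\omega_S^n)}{\mathbb P_0(\mathcal E|u^n,x_S^n)}\le Cn^{\kappa_S/2}\,\mathbb P_0(z^n|u^n,x_S^n). \tag{12}$$

By definition,

$$\rho_A=\frac{\sum_{m'_J:\ m'_A=m_A}W^n\big(z^n\,|\,x_k^n,\,x_J^n(m'_J)\big)}{M_{[K]\setminus A}\ n^{\kappa_A/2}\ \mathbb P_0(z^n|u^n,x_A^n)\ \tau_A}.$$

Group the terms by $S=\{k\}\cup\{j\in J:m'_j=m_j\}$. There are at most $M_{[K]\setminus S}$ terms in a group. Given $\omega^n$ and the true messages, each has expectation $\mathbb P(z^n|u^n,x_S^n)$. So (12) yields

$$E[\rho_A\,|\,\omega^n]\le\frac{C}{\tau_A}\sum_{S\supseteq A\cup\{k\}}n^{-\sigma_{A,S}/2}\,e^{\lambda_{A,S}}. \tag{13}$$

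Suppose that $\Lambda_k(\gamma)\le0$. Choose $A$, as a function of $\omega^n$, such that $\lambda_{A,S}\le-\gamma1\{V_{A,S}=0\}$ for all $S\supseteq A\cup\{k\}$. We bound each term $n^{-\sigma_{A,S}/2}e^{\lambda_{A,S}}/\tau_A$ of (13).

- If $\sigma_{A,S}=1$, then $V_{A,S}>0$. Since $\tau_A\ge n^{-1/2}$, the term is at most $e^{-|\lambda_{A,S}|}$.
- If $S\in\mathcal S_A$, then $\tau_A\ge e^{-|\lambda_{A,S}|/2}$, so the term is at most $e^{-|\lambda_{A,S}|/2}$.
- If $V_{A,S}=0$, then $\tau_A\ge e^{-\gamma/2}$, so the term is at most $e^{-\gamma/2}$.

Since $\phi\le\rho_A$, the second bound follows from (8). Irregular sequences contribute exponentially little, because $\phi\le1$. ∎

By (11) and Lemma 4, every decoder satisfies

$$\Pr\big(\hat m_k=m_k,\ \Lambda_k(\gamma)\le0\big)\le C\delta. \tag{14}$$

### D. Gaussian approximation

Let $\Lambda(s)$ be the minimum of $\Lambda_k(s)$ over all receivers and their wanted messages. Summing (9) and (14) over these demands gives

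$$\mathbb P(\Lambda(-\gamma)>0)-C\delta\le P_c^n(M)\le\mathbb P(\Lambda(\gamma)>0)+C\delta. \tag{15}$$

The event $\{\Lambda(s)>0\}$ is an increasing Boolean function of the events $\{\lambda_{A,S}+s1\{V_{A,S}=0\}>0\}$. Use the coupling of Lemma 2, and let $C_1$ be its bound on $|\lambda_{A,S}-g_{A,S}|$. For a nondegenerate constraint, $\Pr(|g_{A,S}|\le C_1)\le Cn^{-1/2}$. So, outside an event of probability $Cn^{-1/2}$, each nondegenerate $\lambda_{A,S}$ has the sign of $g_{A,S}$, and each degenerate one is within $C_1$ of $g_{A,S}$. It follows that

$$\Psi_n(M,s-C_1)-Cn^{-1/2}\le\mathbb P(\Lambda(s)>0)\le\Psi_n(M,s+C_1)+Cn^{-1/2}. \tag{16}$$

For $\gamma\ge C_1$, apply (15) with $\gamma-C_1$ in place of $\gamma$, and then (16). This gives (5). For $\gamma<C_1$, (5) is trivial once $C$ is large. The last assertion of the theorem follows by letting $\gamma\to\infty$. ∎

*Proof of Corollary 1.* Write $(G_{A,S})$ as a linear image of a standard Gaussian vector. The min–max in (4) is a $C\sqrt n$-Lipschitz function of that vector. Replacing $M$ by $e^{-c}M$ raises it by at least $c$.

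Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [17] states that the $r$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+r)$. Hence

$$\Psi_n(e^{-c}M)\ge\Phi\Big(\Phi^{-1}(\Psi_n(M))+\frac{c}{C\sqrt n}\Big).$$

Near $1-\varepsilon$, this gain exceeds the remainder $Cn^{-1/2}$ of Theorem 1 once $c$ is a large enough constant. Applying the inequality at $M$ and at $e^cM$ gives the two implications. ∎

## IV. Proofs of Theorems 2 and 3

### A. Individual codebooks

We use McDiarmid's inequality [18]. Suppose that a function of independent variables changes by at most $c_i$ when the $i$th variable changes. Then each of its two deviations from the mean by $t$ or more has probability at most $\exp(-2t^2/\sum_ic_i^2)$.

For (a), replace one codeword of sender $j$. The success probability of any fixed decoders changes by at most $1/M_j$, and so does its maximum over decoders. Take $t=n^{-1/2}$.

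For (b), put $\beta(x)=\sum_{m_J,z^n}\mu^x\phi^x$. By (11), every codebook from $\mathcal T_k$ and every decoder have success probability at most

$$\sum_{A\subseteq J}\alpha_A+\max_{x\in\mathcal T_k}\beta(x). \tag{17}$$

This bound involves the codebook of sender $k$ only through its size.

Coordinate permutations act transitively on the pairs $(u^n,x)$ with the prescribed counts. The means of $\alpha_A$ and $\beta(x)$ over the interfering codebooks therefore equal the ensemble means of $\alpha_A$ and $\phi$. Use the parameter $\gamma-C_1$ in Section III-C; as before, the case $\gamma<C_1$ is trivial. Lemma 4 and (16) give

$$E\alpha_A\le C\delta,\qquad E\beta(x)\le\Psi_n(M,\gamma)+C\delta .$$

It remains to prove concentration. Replace codeword $i$ of a sender $j\in J$. Mark the new quantities by primes, and drop the superscript $x$. We have $\|\mu-\mu'\|_1\le2/M_j$ and

$$|\beta-\beta'|\le\|\mu-\mu'\|_1+\sum_{A\subseteq J}\ \sum_{m_J,z^n}\min(\mu,\mu')\,\big|\min(1,\rho_A)-\min(1,\rho'_A)\big| .$$

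If $j\in A$, then $\rho_A$ changes only where $m_j=i$. The inner sum is then at most $1/M_j$.

If $j\notin A$, then $t_A$ does not change. Summing $\min(\mu,\mu')$ over $m_{J\setminus A}$ gives at most $\min(\mu_A,\mu'_A)$. For $a,b\ge0$ and $t>0$,

$$\min(a,b)\,\big|\min(1,a/t)-\min(1,b/t)\big|\le|a-b| .$$

So the inner sum is at most $\|\mu_A-\mu_A'\|_1\le2/M_j$.

Thus $\beta(x)$ changes by at most $C/M_j$. Next, $\alpha_A$ is an average over $m_A$ of terms in $[0,Cn^{\kappa_A/2}]$, each depending only on $x_A^n(m_A)$. It therefore changes by at most $n^C/M_j$. Apply McDiarmid's inequality with $t=n^{-1/2}$ to each $\alpha_A$ and to each of the at most $|\mathcal X_k|^n$ variables $\beta(x)$. A union bound and (17) complete the proof. ∎

### B. A universal decoder

We use empirical conditional entropies, as Liu and Hughes [19] do for multiple access. With $T=S\setminus A$, put

$$\hat\lambda_{A,S}=\sum_{j\in T}\log|\mathcal T_j|-n\hat H(X_T|U,X_A,Z)-\log M_T,\qquad \hat\Lambda_k=\min_{A\not\ni k}\ \max_{S\supseteq A\cup\{k\}}\hat\lambda_{A,S}.$$

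The decoder maximizes $\hat\Lambda_k$ over all message tuples and outputs coordinate $k$.

Given $\omega_A^n$, at most $n^Ce^t$ sequences $x_T^n$ have $n\hat H(X_T|U,X_A,Z)\le t$, by the method of types. The union bound in the proof of Lemma 3 therefore gives conditional error probability at most $n^Ce^{-\hat\Lambda_k}$.

Empirical conditional frequencies maximize the likelihood. So the true tuple satisfies

$$n\hat H(X_T|U,X_A,Z)\le-\log\mathbb P_0(x_T^n|\omega_A^n)=-\log\mathbb P_0(x_T^n|u^n)-\Sigma\imath_{A,S}.$$

With (6), this gives $\hat\lambda_{A,S}\ge\lambda_{A,S}-C\log n$. Hence the success probability is at least $\mathbb P(\Lambda(0)>C\log n)-Cn^{-1/2}$. A nondegenerate $g_{A,S}$ lies within $C\log n$ of zero with probability $O(n^{-1/2}\log n)$. The argument for (16) now gives Theorem 3. ∎

## V. Discussion of the two-user channel

### A. The logarithmic coefficient

**Lemma 5.** *Suppose that all transition probabilities to a receiver are positive. Then each of its constraints with $I_{A,S}>0$ has $\sigma_{A,S}=1$, $V_{A,S}>0$ and $\theta_{A,S}=\frac12$.*

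*Proof.* For each $u$, the support of $(x_1,\dots,x_K,z)$ is a product set. So $\mathcal H\cap\mathcal F_S$ consists of the functions $a_0(u)+\sum_{j\in S}a_j(u,x_j)$, and $h_S=|\mathcal U|+d_S$. Thus $\theta_{A,S}=\sigma_{A,S}/2$.

Suppose that $\sigma_{A,S}=0$. Then $\imath_{A,S}=f+a$ with $f\in\mathcal F_A$ and $a\in\mathcal H$, and necessarily $a\in\mathcal F_S$. Hence

$$P(z|u,x_S)=P(z|u,x_A)\,e^{f(u,x_A,z)}\,e^{a(u,x_S)}.$$

Summing over $z$ shows that $a$ does not depend on $x_{S\setminus A}$. So $I_{A,S}=0$. Finally, $\sigma_{A,S}=1$ implies $V_{A,S}>0$. ∎

Now take two senders, constant $U$, and the single demand $X$. The constraints in (4) are $(\emptyset,\{X\})$, $(\emptyset,\{X,Y\})$ and $(\{Y\},\{X,Y\})$. We label them $x$, $xy$ and $x|y$. All three mutual informations are at least $I(X;Z)$, so Theorem 1 and Lemma 5 give (2).

**Example.** Let $Z=X+Y \bmod q$. Take compositions of full support for which $Z$ is not uniform. If $a(x)+b(y)=c(x+y)$ for all $x,y$, then $c$ has constant increments around the cycle, so it is constant. Thus $h_\emptyset=1$, while $h_S=2q-1$ for nonempty $S$. The densities are

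$$\imath_x=\log P_Y(y)-\log P_Z(z),\qquad \imath_{xy}=-\log P_Z(z).$$

Both are nondegenerate and have $\sigma=0$. By (3),

$$\theta_x=\frac{q-1}2,\qquad\theta_{xy}=0.$$

So the coefficient of $\log n$ can differ between faces of one region, and it can be arbitrarily large.

### B. Why the receiver should not choose in advance

At first order, a receiver may decide from the rates alone which messages to decode [1], [2], [20]. At second order this fails at the inner corner of (1).

**Corollary 2.** *Let $W_{Z|XY}$ be positive, and let $0<I(X;Z)<I(X;Z|Y)$. Suppose that*

$$\log M_x=nI(X;Z)+a\sqrt n+o(\sqrt n),\qquad \log M_y=nI(Y;Z|X)+b\sqrt n+o(\sqrt n).$$

*Then the optimal error probability for $X$ converges to*

$$\Pr(G_x\le a,\ G_{xy}\le a+b). \tag{18}$$

*The limit inferior of the error probability is strictly larger than (18) for any receiver that ignores the codebook of $Y$, and for any receiver that must recover both messages.*

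*Proof.* Here $g_{x|y}\to+\infty$ in probability, so (2) gives (18).

A decoder that ignores the codebook of $Y$ has the same average error for every $M_y$. Since (2) is uniform in $M_y$, we may let $M_y\to\infty$ at fixed $n$. The error is therefore at least $\Pr(G_x\le a)-o(1)$.

Now suppose that both messages are wanted. We have

$$I(Y;Z|X)-I(Y;Z)=I(X;Z|Y)-I(X;Z)>0 .$$

So the constraint $(\emptyset,\{Y\})$ fails by a margin of order $n$. Apply Theorem 1 with $\gamma=\log n$, and keep only the condition with $k=Y$ and $A=\emptyset$. The error is at least $\Pr(G_{xy}\le a+b)-o(1)$.

Both bounds strictly exceed (18) if $(G_x,G_{xy})$ has a nonsingular covariance. By Lemma 5, $\Pi\imath_x\ne0$. If $\Pi\imath_{xy}$ were a multiple of $\Pi\imath_x$, then

$$\imath_{\{X\},\{X,Y\}}=\imath_{xy}-\imath_x\in\mathcal H+\mathcal F_{\{X\}}.$$

This contradicts Lemma 5, because $I(Y;Z|X)>0$. ∎

For $a=b=0$, both fixed strategies have error at least $\frac12-o(1)$. The optimal limit is $\frac14+\frac1{2\pi}\arcsin\varrho<\frac12$, where $\varrho$ is the correlation of $G_x$ and $G_{xy}$.

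## VI. Future directions

Our constants depend on the compositions. Optimizing over compositions that vary with $n$ would require uniform estimates near the boundary of the simplex. The $O(1)$ term in Corollary 1 is not identified. Finally, Theorem 2 allows one codebook to be arbitrary, and our converse does not apply when all codebooks are designed jointly.

## References

[1] C. Chang, "Interference channel capacity region for randomized fixed-composition codes," arXiv:0901.3809, 2009.

[2] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, 2015; arXiv:1210.4596.

[3] A. S. Motahari and A. K. Khandani, "To decode the interference or to consider it as noise," *IEEE Trans. Inf. Theory*, 2011.

[4] F. Baccelli, A. El Gamal, and D. Tse, "Interference networks with point-to-point codes," *IEEE Trans. Inf. Theory*, 2011.

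[5] R. Etkin, N. Merhav, and E. Ordentlich, "Error exponents of optimum decoding for the interference channel," arXiv:0810.1980.

[6] W. Huleihel and N. Merhav, "Random coding error exponents for the two-user interference channel," arXiv:1503.02389.

[7] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Second-order rate region of constant-composition codes for the multiple-access channel," *IEEE Trans. Inf. Theory*, 2015.

[8] R. C. Yavas and V. Y. F. Tan, "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352, 2026.

[9] S.-Q. Le, V. Y. F. Tan, and M. Motani, "A case where interference does not affect the channel dispersion," arXiv:1404.0255.

[10] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," arXiv:1512.06618.

[11] P. Moulin, "The log-volume of optimal constant-composition codes for memoryless channels, within O(1) bits," *Proc. ISIT*, 2012.

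[12] Y. Altuğ and A. B. Wagner, "The third-order term in the normal approximation for singular channels," arXiv:1309.5126.

[13] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Refinements of the third-order term in the fixed error asymptotics of constant-composition codes," *Proc. ISIT*, 2015.

[14] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[15] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, 1994.

[16] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

[17] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, 1975.

[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[19] Y.-S. Liu and B. L. Hughes, "A new universal random coding bound for the multiple-access channel," *IEEE Trans. Inf. Theory*, 1996.

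[20] S. Saeedi Bidokhti and V. M. Prabhakaran, "Is non-unique decoding necessary?" arXiv:1312.4378.

## Appendix

Both lemmas are of classical type. We prove them because the channel may have any support and the covariances may be singular.

### A. Proof of Lemma 1

The case $r=0$ is trivial. Put $f=(f_1,\dots,f_r)$. The differences $f(a)-f(b)$ with $\pi(a)=\pi(b)$ span $\mathbb R^r$. Otherwise some nontrivial combination of the $f_i$ would be a function of $\pi$. Choose $r$ such pairs $(a_i,b_i)$ whose differences $v_i$ form a basis. Choose disjoint sets $J_i$ of $\lfloor\eta n/r\rfloor$ positions at which $\pi$ takes the value $\pi(a_i)$.

Given $\pi^n$, the letters are independent. Reveal them all, with one exception: at a position of $J_i$ whose letter lies in $\{a_i,b_i\}$, reveal only that fact. Let $n_i$ be the number of such positions in $J_i$.

Conditionally, $\Sigma f$ is a constant plus $\sum_iB_iv_i$. The $B_i$ are independent binomials with $n_i$ trials and fixed parameters in $(0,1)$. A unit cube contains a bounded number of points of any translate of the lattice generated by the $v_i$. Each point has probability $O\big(\prod_i(1+n_i)^{-1/2}\big)$.

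The $n_i$ are themselves independent binomials, with $|J_i|$ trials and fixed parameters $p_i>0$. Hence

$$E(1+n_i)^{-1/2}\le\big(E(1+n_i)^{-1}\big)^{1/2}\le\big((|J_i|+1)p_i\big)^{-1/2}=O(n^{-1/2}).$$

Taking the product over $i$ proves the lemma. ∎

### B. Proof of Lemma 2

Give $\mathbb R^\Omega$ the norm $\|v\|^2=\sum_\omega v(\omega)^2/P(\omega)$, and put

$$\mathbb V=\Big\{v:\ \sum_\omega v(\omega)f(\omega)=0\ \text{ for all }f\in\mathcal H\Big\}.$$

The map $f\mapsto Pf$ is an isometry from $\mathcal H^\perp$ onto $\mathbb V$. Let $\zeta$ be a standard Gaussian vector in $\mathbb V$. Then the variables $G_{A,S}=\sum_\omega\zeta(\omega)\imath_{A,S}(\omega)$ have the required covariance.

The space $\mathbb V$ is defined by integer equations, so $\mathbb V\cap\mathbb Z^\Omega$ is a lattice of full rank in it. Under $\mathbb P$, the vector $N$ of letter counts of $\omega^n$ ranges over the nonnegative points of a coset $\Gamma$ of this lattice. The prescribed counts are within $c_0$ of their nominal values, so $\Gamma+\mathbb V$ contains a point $N^*$ with $\|N^*-nP\|\le C$. If $\mathbb V=\{0\}$, then $N=N^*$ and we are done.

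Otherwise, round $N^*+\sqrt n\,\zeta$ to a point $N'\in\Gamma$, using translates of a fixed fundamental parallelepiped. For $v\in\Gamma$, write $\xi=(v-N^*)/\sqrt n$. Suppose that $\|\xi\|\le n^{1/8}$. Stirling's formula, applied to $\mathbb P(N=v)\propto\prod_\omega P(\omega)^{v(\omega)}/v(\omega)!$, gives

$$\mathbb P(N=v)=a_n\,e^{-\|\xi\|^2/2}\Big(1+O\Big(\frac{1+\|\xi\|^3}{\sqrt n}\Big)\Big).$$

Integrating the Gaussian density over one cell gives

$$\Pr(N'=v)=a'_n\,e^{-\|\xi\|^2/2}\Big(1+O\Big(\frac{1+\|\xi\|}{\sqrt n}\Big)\Big).$$

Here $a_n$ and $a_n'$ do not depend on $v$.

Both laws give mass $O(1/n)$ to $\{\|\xi\|>n^{1/8}\}$. For $N$, this follows from Hoeffding's inequality and (6). Also, $\|\xi\|^3$ has bounded mean under the law of $N'$. Summing the two expansions over $\|\xi\|\le n^{1/8}$ therefore shows that $a_n/a'_n=1+O(n^{-1/2})$. Summing their absolute difference then shows that the total variation distance between $N$ and $N'$ is $O(n^{-1/2})$.

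Couple the variables so that $N=N'$ with probability $1-O(n^{-1/2})$. On this event, $\|N-nP-\sqrt n\,\zeta\|\le C$. Hence, for all constraints simultaneously,

$$\Sigma\imath_{A,S}=\sum_\omega N(\omega)\,\imath_{A,S}(\omega)=nI_{A,S}+\sqrt n\,G_{A,S}+O(1). \qquad ∎$$
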